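# A Quadratic Bijection of Hilbert Space That Is Open at No Point

Claude

*Autonomous unpublished manuscript*

Banach's theorem says that a continuous linear surjection between Banach spaces is open, and the Graves theorem carries this over to nonlinear maps wherever the strict derivative is onto. We construct a continuous polynomial of degree two which maps the real or complex space $\ell_2$ bijectively onto itself and whose inverse is unbounded on every ball. In particular, a holomorphic bijection of a Hilbert space need not be biholomorphic. We also obtain a polynomial bijection of the open unit ball of $\ell_2$, of degree at most six, with a nowhere continuous inverse, and a bounded bilinear map of $\ell_2\times\ell_2$ onto $\ell_2$ which is open at no point. For $1<p<\infty$, the space $\ell_p$ has a nowhere open polynomial bijection of degree at most $m$ if and only if $m\ge p$.

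---

In 1950 L. M. Graves [5] extended the Banach open mapping theorem to nonlinear maps. In 1996 A. L. Dontchev [3] returned to this result in search of a full nonlinear counterpart of Banach's theorem, and gave it the symmetric form stated below.

We write $B_a(x)$ for the closed ball with center $x$ and radius $a$. A map $f$ is *open at* $x$ if it sends every neighborhood of $x$ onto a neighborhood of $f(x)$. It is *open with linear rate around* $\bar x$ if, for some $c>0$, one has $B_{c\tau}(f(x))\subset f(B_\tau(x))$ for all $x$ near $\bar x$ and all small $\tau>0$.

**Theorem 1.1.** (Graves [5], Dontchev [3]). *A map $f$ between Banach spaces which is strictly differentiable at $\bar x$ is open with linear rate around $\bar x$ if and only if $\nabla f(\bar x)$ is onto.*

One part of Banach's theorem is missing here. Banach assumes that the map itself is onto, while Theorem 1.1 assumes this of the derivative. Does the solvability of $f(x)=y$ for every $y$ force any openness of $f$? Does unique solvability force continuous dependence on $y$, at least somewhere? The first maps to try are the *polynomials*, by which we mean sums of a constant and finitely many maps $x\mapsto T_k(x,\dots,x)$ with $T_k$ bounded and $k$-linear.

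In 1969 W. Rudin [11] asked whether a bounded bilinear surjection is open at the origin. Cohen [2] and Horowitz [8] showed that it need not be. Horowitz's example is finite-dimensional, so by Sard's theorem it is open at many other points. Positive results for homogeneous maps, under weak* continuity and a form of translation invariance, were proved by Guerra, Koch and Lindberg [6].

For bijections of finite-dimensional spaces there is no difficulty: the inverse of a continuous bijection is continuous, and the inverse of a holomorphic one is holomorphic. In infinite dimensions there are continuous bijections with discontinuous inverse (Savkin [12]) and injective holomorphic maps with discontinuous inverse (Suffridge [13]). Whether a holomorphic bijection between open subsets of Banach spaces must be biholomorphic is an old question which, to our knowledge, has remained open.

Our main result answers these questions in the negative, in Hilbert space and in degree two. Throughout, the scalars may be real or complex.

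**Theorem 1.2.** *Let $1\le p<\infty$ and let $m\ge\max\{2,p\}$ be an integer. There is a bijective polynomial $f:\ell_p\to\ell_p$ of degree at most $m$ such that $f^{-1}$ is unbounded on every ball. In particular, $f$ is open at no point.*

The phenomenon persists on the ball, where the inverse is necessarily bounded.

**Theorem 1.3.** *There is a polynomial $f:\ell_2\to\ell_2$ of degree at most six which maps the open unit ball $U$ bijectively onto itself, satisfies $\|f(u)\|\le\|u\|^2$ on $U$, and whose inverse $U\to U$ is continuous at no point.*

After proving these theorems we show that the condition $m\ge p$ is sharp for $p>1$ (Theorem 1.7), and we return to Rudin's question (Theorem 1.8).

The plan is as follows. We attach a vector to each branch of a tree and build a polynomial which sends these vectors onto the whole target. The remaining vectors are sent to a meager set. We then delete nodes of the tree, together with the corresponding variables, so that the surviving branches fill the complement of this meager set exactly once. Each deletion changes the meager set, and Lemma 1.5 resolves this circularity.

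Several ingredients are borrowed. Smooth surjections built on tree-like sets appear in Bates [1]. Series $\sum x_n^mz_n$ were used by Hájek to obtain polynomial surjections, see [7]. That zero sets of quadratic maps can be topologically wild goes back to Douady [4]. The sets $C_n$ in the proof of Lemma 1.5 follow the classical Lusin scheme [9, Theorem 7.9].

Fix $p$ and $m$ as in Theorem 1.2. Let $X=\ell_p$, with coordinates indexed by $0,1,2,\dots$ and unit vectors $e_n$. Since $m\ge p$, Hölder's inequality gives

$$\sum_n|u^1_n\cdots u^m_n|\le\|u^1\|\cdots\|u^m\|. \tag{1}$$

For a sequence $x$ of scalars or vectors, $x^{>n}$ is obtained by replacing the entries with index at most $n$ by zero. We write $u\otimes v$ for the array $(u_kv_l)$; its $\ell_p$ norm is $\|u\|\|v\|$.

**Lemma 1.4.** *Let $W=\ell_p(\Omega)$ with $\Omega$ countable, and let $\ell_p(W)$ be the space of $p$-summable sequences $\varphi=(\varphi_0,\varphi_1,\dots)$ in $W$. There is a linear map $\Gamma:\ell_p(W)\to X$ with $\|\Gamma\|\le2$ such that:*

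(a) *$\|(\Gamma\varphi)^{>n}\|\ge\|\varphi^{>n}\|$ for all $\varphi$ and $n$;*

(b) *if $d\in X$ satisfies $\|d^{>n}\|\le\epsilon_n\|\varphi^{>n}\|$ for all large $n$, where $\epsilon_n\to0$, and $d+\Gamma\varphi$ is finitely supported, then $\varphi=0$.*

**Proof.** Choose distinct integers $i(n,\omega,k)\ge n$ for $n,k\ge0$ and $\omega\in\Omega$, and put

$$\Gamma\varphi=\sum_{n,\omega,k}2^{-k}\varphi_n(\omega)\,e_{i(n,\omega,k)}.$$

Then $\|\Gamma\|\le2$, and the terms with $k=0$ give (a). In (b), for large $n$,

$$\|\varphi^{>n}\|\le\|(\Gamma\varphi)^{>n}\|=\|d^{>n}\|\le\epsilon_n\|\varphi^{>n}\|.$$

Once $\epsilon_n<1$, all these quantities vanish, so $\Gamma\varphi$ is finitely supported. But each nonzero coordinate of $\varphi$ produces infinitely many nonzero coordinates of $\Gamma\varphi$. □

We turn $\{0,1,2,\dots\}$ into a tree with root $0$ by letting the *parent* $n^-$ of $n\ge1$ be the exponent of $2$ in $n$. Then $n^-<n$, and every node has infinitely many children. The children of the root are $r_j=2j-1$, $j\ge1$. The level of $n$ is denoted by $|n|$, with $|0|=0$. A node is not counted among its own descendants. Put $j(n)=j$ if $n$ is $r_j$ or a descendant of $r_j$, and $j(0)=1$. A *branch* is an infinite set $b=\{n_0,n_1,\dots\}$ with $n_0=0$ and $n_k^-=n_{k-1}$.

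Let $Q$ be the set of finitely supported vectors whose coordinates have rational real and imaginary parts. A closed ball is *rational* if its center is in $Q$ and its radius is a positive rational number. Suppose that rational balls $\beta_{r_j}$ of radii $\delta_j$ are given, the center of $\beta_{r_j}$ being supported in $\{0,\dots,r_j\}$. Going down the tree, we attach to every node $n$ with $|n|\ge2$ a rational ball $\beta_n$ and a positive integer $\lambda_n$.

Call a pair $(\beta,\lambda)$ *admissible* for a node $t\ge1$ if $\lambda$ is a positive integer and $\beta$ is a rational ball which meets $\beta_t$ and has radius at most $2^{-m}$ times that of $\beta_t$. We require that:

- each child of $t$ carries a pair admissible for $t$;
- each pair admissible for $t$ is carried by infinitely many children of $t$;
- the center $y_n$ of $\beta_n$ is supported in $\{0,\dots,n\}$.

To achieve this, list the admissible pairs, each infinitely often, and hand them to the children in order. Whenever the next center has too long a support, give the current child an admissible ball centered at $y_t$ and wait.

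Put $y_0=0$. For $|n|\ge2$ we have

$$\|y_n-y_{n^-}\|\le2\,\delta_{j(n)}\,2^{-m(|n|-2)}. \tag{2}$$

Hence the centers converge along each branch $b$. We denote the limit by $g(b)$.

Let $H=\{x\in X:x_0=1\}$, and for a set $I$ of nodes let $H_I=\{x\in H:x_n=0\text{ for }n\notin I\}$. A continuous map $F$ is *proper* on a closed set $K$ if every sequence in $K$ with convergent images has a convergent subsequence. In that case $F$ maps closed subsets of $K$ to closed sets, and its fibers in $K$ are compact.

**Lemma 1.5.** *Let $S_j\subset\beta_{r_j}$, $j\ge1$, be pairwise disjoint $G_\delta$ sets. Let $F:H\to X$ be continuous, and let $K$ be the union of closed sets $K_1\subset K_2\subset\cdots\subset H$ on each of which $F$ is proper. Then there is a set $I$ of nodes, containing $0$ and all $r_j$, such that $g$ maps the branches contained in $I$ bijectively onto*

$$\Big(\bigcup_jS_j\Big)\setminus F(K\cap H_I).$$

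*Moreover, $g(b)\in S_j$ whenever $r_j\in b\subset I$.*

**Proof.** Write $S_j=\bigcap_kO_{j,k}$, with $O_{j,k}$ open and decreasing in $k$. We examine the nodes in increasing order and keep or discard each one. Let $I_n$ consist of all nodes except those discarded before $n$ is examined. Each kept node $t\ge1$ will receive a nonempty $F_\sigma$ set $C_t\subset\beta_t$, and we fix closed sets $C_{t,\lambda}$, $\lambda\ge1$, whose union is $C_t$.

Keep $0$ and every $r_j$, with $C_{r_j}=\beta_{r_j}$. Now let $|n|=k\ge2$ and $t=n^-$. If $t$ was discarded, discard $n$. Otherwise put

$$E_n=\beta_n\cap C_{t,\lambda_n},\qquad C_n=E_n\setminus\bigcup\{E_l:\ l<n,\ l\text{ a kept child of }t\}.$$

The set $E_n$ is closed and $C_n$ is $F_\sigma$. Keep $n$ if and only if $C_n\ne\emptyset$ and

$$\beta_n\subset O_{j(n),k}\setminus F(K_k\cap H_{I_n}). \tag{3}$$

Let $I$ be the set of kept nodes. The sets $I_n$ decrease to $I$.

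Let $b\subset I$ be a branch through $r_j$. For $n\in b$ with $|n|\ge2$ we have $C_n\subset E_n\subset C_{n^-}\cap\beta_n$. So these $E_n$ are nested nonempty closed sets with diameters tending to zero. Their common point is $g(b)$, and it lies in every $C_n$ along $b$. By (3), $g(b)\in S_j\setminus F(K\cap H_I)$.

Branches in $I$ through different $r_j$ have different limits, because the $S_j$ are disjoint. Two distinct branches in $I$ through the same $r_j$ pass through distinct kept children $l,n$ of some node $t\ge1$, and $C_l\cap C_n=\emptyset$. Hence $g$ is injective on the branches in $I$.

Conversely, let $y\in S_j\setminus F(K\cap H_I)$. Then $y\in C_{r_j}$. Suppose that $y\in C_t$ for a kept node $t\ge1$ with $j(t)=j$, and let $k=|t|+1$. The compact sets $F^{-1}(y)\cap K_k\cap H_{I_n}$ decrease with $n$ and have empty intersection, so one of them is empty, say for $n=N$. Thus $y$ lies in the open set $O_{j,k}\setminus F(K_k\cap H_{I_N})$.

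Choose a pair $(\beta,\lambda)$ admissible for $t$ such that $\beta$ is contained in this open set and $y\in\beta\cap C_{t,\lambda}$. Some child $n\ge N$ of $t$ carries this pair. It satisfies (3), and $y\in E_n$. Either $n$ is kept, or $C_n=\emptyset$ and $y\in E_l$ for an earlier kept child $l$. In both cases there is a first kept child $n'$ of $t$ with $y\in E_{n'}$, and then $y\in C_{n'}$. By induction we obtain a branch $b\subset I$ with $g(b)=y$. □

Next we describe the branches by polynomial equations. A *system of weights* is a family of positive numbers $a_n$, with $a_0=1$, which is summable along every branch and bounded away from zero on the children of each node. Let $\xi_n$ be the sum of the vectors $a_te_t$ over the path from $0$ to $n$, endpoints included. For a branch $b$ let $\xi_b=\sum_{t\in b}a_te_t$. Let $\Xi\subset H$ be the set of the vectors $\xi_b$ as $b$ runs over the branches.

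Let $P_n$ be the projection which deletes the coordinates at the descendants of $n$, and define

$$M_nu=P_nu-u_0\xi_n,\qquad c_n(x)=\Big(\frac{x_n}{a_n}\Big)^m-\sum_{l^-=n}\Big(\frac{x_l}{a_l}\Big)^m.$$

We have $M_n\xi_b=0$ for $n\in b$. Since the descendants of $n$ are larger than $n$,

$$\|u-u_0\xi_n-M_nu\|\le\|u^{>n}\|. \tag{4}$$

**Lemma 1.6.** (a) *A point $x\in H$ belongs to $\Xi$ if and only if $x_nM_nx=0$ and $c_n(x)=0$ for all $n$.*

(b) *If $V\subset X$ is a finite-dimensional subspace disjoint from $\Xi$, then there is $\kappa>0$ such that, for all large $n$, $\|M_nu\|\ge\kappa\|u\|$ for every $u\in V$.*

**Proof.** (a) The vectors $\xi_b$ satisfy the equations by inspection. Conversely, $x_0=1$ and the equations $c_n(x)=0$ yield a branch $b$ with $x_n\ne0$ for all $n\in b$. Then $M_nx=0$ along $b$, and (4) gives $x=\xi_b$.

(b) Otherwise there are $n_i\to\infty$ and unit vectors $u^i\to u$ in $V$ with $M_{n_i}u^i\to0$. By (4), $u^i_0\xi_{n_i}\to u$. The $t$-th coordinate of $\xi_{n_i}$ is $0$ or $a_t$, so $u_0=0$ would imply $u=0$. Hence $u_0\neq0$ and $\xi_{n_i}\to u/u_0$.

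Suppose that $n_i$ is a descendant of $t$ for all large $i$, as is the case for $t=0$. The sequence $\xi_{n_i}$ is Cauchy, and the weights of the children of $t$ are bounded away from zero. So for all large $i$ the path to $n_i$ passes through one and the same child $t'$ of $t$. Since $n_i\to\infty$, the node $n_i$ is eventually a descendant of $t'$. Induction gives a branch $b$ with $\xi_{n_i}\to\xi_b$ coordinatewise. Thus $\xi_b=u/u_0\in V$, a contradiction. □

Finally, put

$$z_n=a_n^{-m}(y_n-y_{n^-})\quad(n\ge1),\qquad D(x)=\sum_{n\ge1}x_n^mz_n.$$

The $z_n$ will always be bounded, so that $D$ is a polynomial by (1). The series for $D(\xi_b)$ telescopes, and $z_n$ is supported in $\{0,\dots,n\}$. Therefore

$$D(\xi_b)=g(b),\qquad\|D(x)^{>n}\|\le\sum_{l>n}|x_l|^m\|z_l\|. \tag{5}$$

**Proof of Theorem 1.2.** Take $\beta_{r_j}=B_j(0)$ and $a_n=j(n)2^{-|n|}$. Then $z_{r_j}=0$, and (2) gives $\|z_n\|\le C/j(n)$ with $C=2^{2m+1}$. Write $\tilde x_n=x_n/j(n)$. By (1) and (5),

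$$\|D(x)^{>n}\|\le C\,\|\tilde x^{>n}\|\,\|x^{>n}\|^{m-1}. \tag{6}$$

We also have $j(n)/2\le\|\xi_n\|\le2j(n)$, and hence $\|M_n\|\le3j(n)$.

Let $\Psi_n(x)=M_nx$ if $m=2$, and $\Psi_n(x)=(M_nx)\otimes x$ if $m\ge3$. Put

$$\Phi_n(x)=\big(\tilde x_n\Psi_n(x),\ 2^{-m|n|}c_n(x)\big),$$

regarded as an element of a space $W=\ell_p(\Omega)$. Then $\Phi=(\Phi_n)_{n\ge0}$ is a polynomial of degree at most $m$ from $X$ to $\ell_p(W)$. For the first components this follows from the bound on $\|M_n\|$. For the second it follows from (1), since each $x_l^m$ occurs in at most two of them, with coefficients of modulus at most $2^m$. Define

$$F=D+\Gamma\Phi.$$

Since $\Phi$ vanishes on $\Xi$, we have $F(\xi_b)=g(b)$. Below, $\kappa$ denotes positive constants which may depend on the points considered but not on $n$.

*Step 1: points outside $\Xi$.* Let $x\in H\setminus\Xi$. The span of $x$ is disjoint from $\Xi$, so $\|M_nx\|\ge\kappa$ for large $n$ by Lemma 1.6(b). Also $\|M_nx\|\ge j(n)/2-\|x\|$. Use the first bound when $j(n)<4\|x\|$ and the second otherwise. It follows that $\|M_nx\|/j(n)$ is bounded away from zero for large $n$. Hence

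$$\|\Phi(x)^{>n}\|\ge\kappa\|x^{>n}\|\quad\text{for large }n. \tag{7}$$

Moreover, $\Phi(x)\ne0$. Indeed, otherwise $x$ would be finitely supported by (7), and then $c_s(x)\ne0$ for the largest $s$ in its support. By (6), (7) and Lemma 1.4(b),

$$F(x)\text{ has infinite support for every }x\in H\setminus\Xi. \tag{8}$$

By (6), (7) and Lemma 1.4(a), $\|F(x)^{>n}\|\ge\frac\kappa2\|x^{>n}\|$ for large $n$. Consequently $H\setminus\Xi$ is the union of the increasing closed sets

$$X_k=\big\{x\in H:\ \|x\|\le k,\ \ \|\Phi(x)\|\ge1/k,\ \ \|x^{>n}\|\le k\|F(x)^{>n}\|\text{ for all }n\ge k\big\}. \tag{9}$$

If $x^i\in X_k$ and $F(x^i)$ converges, then $\sup_i\|F(x^i)^{>n}\|\to0$ as $n\to\infty$. Hence the bounded sequence $x^i$ has uniformly small tails and is relatively compact. Thus $F$ is proper on $X_k$.

*Step 2: coincidences.* We prove the following assertion.

(∗) *If $x\ne x'$ belong to $H\setminus\Xi$ and $F(x)=F(x')$, then the affine line through $x$ and $x'$ contains a point $\xi_b\in\Xi$ and a point $x''\ne\xi_b$ with $F(x'')=F(\xi_b)$.*

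Put $\varphi=\Phi(x)-\Phi(x')$ and $d=D(x)-D(x')$, so that $d+\Gamma\varphi=0$. The vectors $x,x'$ are linearly independent, since $x_0=x'_0=1$. Let $V$ be their span.

Suppose first that $m\ge3$ or that $V\cap\Xi=\emptyset$. We derive a contradiction. For large $n$ and all scalars $\alpha,\alpha'$,

$$\|\alpha\Psi_n(x)-\alpha'\Psi_n(x')\|\ge\kappa(|\alpha|+|\alpha'|). \tag{10}$$

For $m=2$ this follows from Lemma 1.6(b) applied to $V$. For $m\ge3$, apply to the second tensor factor a bounded functional equal to $1$ at $x$ and $0$ at $x'$, then one with the roles exchanged, and use the lower bounds for $\|M_nx\|$ and $\|M_nx'\|$ from Step 1.

By (10), $\|\varphi_n\|\ge\kappa(|\tilde x_n|+|\tilde x'_n|)$ for large $n$. Now (6) and Lemma 1.4(b) give $\varphi=0$. In particular $x$ and $x'$ are finitely supported. The equalities $c_n(x)=c_n(x')$ then give $x_n^m=(x'_n)^m$ for all $n$, by downward induction.

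Let $s$ be the largest index in the common support of $x$ and $x'$. Then

$$M_sx=x-\xi_s,\qquad M_sx'=x'-\xi_s,\qquad x_s\Psi_s(x)=x'_s\Psi_s(x').$$

If $m\ge3$, the independence of $x$ and $x'$ forces $x-\xi_s=0=x'-\xi_s$, which is impossible. If $m=2$, then $x'_s=\pm x_s$. The plus sign gives $x=x'$. The minus sign gives $x+x'=2\xi_s$, whose $s$-th coordinate reads $0=2a_s$. Both are impossible.

Hence $m=2$ and $V$ contains some $\xi_b$. Let $\bar x=(x+x')/2$ and $h=(x-x')/2$. Since $\xi_b\in H$, we have $\xi_b=\bar x+\sigma h$ for a scalar $\sigma$. The map $\tau\mapsto F(\bar x+\tau h)$ has degree at most two and takes equal values at $\pm1$, so it is even. Thus $x''=\bar x-\sigma h$ satisfies (∗), provided that $\sigma\ne0$.

Suppose that $\sigma=0$, so that $x=\xi_b+h$ and $x'=\xi_b-h$. For $n\in b$ the first component of $\varphi_n$ is then $2a_nM_nh/j(n)$. Since $h_0=0$, (4) shows that $M_nh\to h\ne0$. Therefore

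$$\|\varphi^{>n}\|\ge\|h\|\,\|\tilde\xi_b^{\,>n}\|>0\quad\text{for large }n.$$

On the other hand, $d=4\sum_{n\in b,\,n\ge1}a_nh_nz_n$, so $\|d^{>n}\|\le4C\|\tilde\xi_b^{\,>n}\|\|h^{>n}\|$ by (1). Lemma 1.4(b) gives $\varphi=0$, a contradiction. This proves (∗).

*Step 3: the bijection.* Enumerate $Q$ without repetition as $w_1,w_2,\dots$, in such a way that $\|w_j\|\le j$. The sets

$$S_j=\{w_j\}\cup\{y\notin Q:\ j-1\le\|y\|<j\}$$

are $G_\delta$ subsets of $B_j(0)$ and form a partition of $X$. Apply Lemma 1.5 with $K_k=X_k$, so that $K=H\setminus\Xi$.

The points of $H_I\cap\Xi$ are the $\xi_b$ with $b\subset I$. By the lemma, $F$ maps them bijectively onto the complement of $F(H_I\setminus\Xi)$. Hence $F(H_I)=X$, and no point of $H_I\cap\Xi$ shares its value with another point of $H_I$. As $H_I$ is an affine subspace, (∗) shows that no two points of $H_I\setminus\Xi$ share a value either. So $F:H_I\to X$ is a bijection.

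Put $f(u)=F(e_0+u)$ for $u\in\ell_p(I\setminus\{0\})$. This space is isometric to $\ell_p$, because $I$ is infinite. By (8), the preimage of $w_j$ in $H_I$ is some $\xi_b$, and $r_j\in b$ because $w_j\in S_j$. Hence

$$\|f^{-1}(w_j)\|\ge a_{r_j}=j/2.$$

Every ball contains infinitely many $w_j$, so $f^{-1}$ is unbounded on it. Thus the image under $f$ of any bounded set has empty interior, and $f$ is open at no point. □

**Proof of Theorem 1.3.** Take $p=m=2$ in the constructions preceding the last proof. For $v\in Q\cap U$ choose a rational number $\delta(v)$ with

$$(1-\|v\|)/4\le\delta(v)<(1-\|v\|)/3.$$

Let $w_1,w_2,\dots$ enumerate $(Q\cap U)\setminus\{0\}$ without repetition. The open balls $O_i$ with centers $w_i$ and radii $\delta(w_i)$ have union $U$. Hence the $G_\delta$ sets

$$\{w_i\},\qquad O_i\setminus(Q\cup O_1\cup\dots\cup O_{i-1})\qquad(i\ge1)$$

are disjoint and have union $U\setminus\{0\}$. List them as $S_1,S_2,\dots$, and let $\beta_{r_j}=B_{\delta(w_i)}(w_i)$ when $S_j$ is one of the two sets with index $i$. By inserting empty sets $S_j$, with the ball $B_{\delta(0)}(0)$, we arrange that the center of $\beta_{r_j}$ is supported in $\{0,\dots,r_j\}$.

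For $n\ge1$ define the weights by

$$a_n^2=\|y_n-y_{n^-}\|+\delta_{j(n)}4^{-|n|}.$$

Then $\|z_n\|<1$ and $a_{r_j}\ge1/4$. By (2) this is a system of weights, and for a branch $b$ through $r_j$,

$$\|\xi_b-e_0\|^2\le\|y_{r_j}\|+\tfrac83\delta_j+\tfrac13\delta_j<1. \tag{11}$$

By Lemma 1.6(a), $\Xi$ is the common zero set in $H$ of countably many quadratic forms $q_1,q_2,\dots$. Rescale them so that $q_i$ comes from a bilinear form of norm at most $2^{-i}$. Put

$$A(x)=\Big(\tfrac18(1-\|z_s\|)\,x_s^2\,q_i(x)\Big)_{s,i\ge1},\qquad\Phi_n(x)=x_n\,A(x)\otimes x,\qquad F=D+\Gamma\Phi.$$

Here $A$ is a polynomial with values in an $\ell_2$ space, and $F$ has degree at most six. The zero set of $A$ in $H$ is $\Xi\cup\{e_0\}$. We have $F(\xi_b)=g(b)$ and $F(e_0)=0$.

If $x\in H$ and $\|x-e_0\|\le1$, then $\|x\|^2\le2$, and

$$\|\Gamma\Phi(x)\|\le2\|x\|^2\|A(x)\|\le\sum_{s\ge1}(1-\|z_s\|)|x_s|^2.$$

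Adding $\|D(x)\|\le\sum_{s\ge1}\|z_s\||x_s|^2$, we obtain

$$\|F(x)\|\le\|x-e_0\|^2. \tag{12}$$

Let $G=H\setminus(\Xi\cup\{e_0\})$. For $x\in G$ we have $\Phi(x)\ne0$ and

$$\|\Phi(x)^{>n}\|=\|A(x)\|\,\|x\|\,\|x^{>n}\|,\qquad\|D(x)^{>n}\|\le\|x^{>n}\|^2.$$

As in Step 1 above, it follows that $F(x)$ has infinite support, that $G$ is the union of the sets $X_k$ defined by (9), and that $F$ is proper on each $X_k$.

If $x\ne x'$ belong to $G$, then $A(x)\otimes x$ and $A(x')\otimes x'$ are linearly independent. So $\varphi=\Phi(x)-\Phi(x')$ satisfies $\|\varphi_n\|\ge\kappa(|x_n|+|x'_n|)$ for every $n\ge0$. In particular $\varphi_0\ne0$, and Lemma 1.4(b) shows that $F(x)\ne F(x')$. Thus $F$ is injective on $G$.

Apply Lemma 1.5 with $K_k=\{x\in X_k:\|x-e_0\|\le1-1/k\}$. By (11), the ball $\{x\in H_I:\|x-e_0\|<1\}$ is the disjoint union of $\{e_0\}$, $K\cap H_I$ and $\Xi\cap H_I$. The first piece is mapped to $0$. The second is mapped injectively into $U\setminus\{0\}$, by (12) and the last two paragraphs. The third is mapped bijectively onto the rest of $U\setminus\{0\}$, by the lemma.

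So $f(u)=F(e_0+u)$ maps the open unit ball of $\ell_2(I\setminus\{0\})\cong\ell_2$ bijectively onto $U$, and (12) is the asserted estimate. Each $w_i$ is finitely supported, so its preimage comes from a branch. Different $w_i$ correspond to branches through different nodes $r_j$, and their preimages are therefore at distance at least $1/4$. As the $w_i$ are dense in $U$, the inverse has oscillation at least $1/4$ at every point. □

In degrees below $p$ a generic form of Banach's theorem survives. This is a standard category argument combined with a result of Pełczyński [10]: every scalar polynomial on $\ell_p$ of degree less than $p$ is weakly sequentially continuous. With Theorem 1.2 it gives an exact dividing line.

**Theorem 1.7.** *Let $1<p<\infty$ and let $m\ge1$ be an integer. The following are equivalent:*

(i) *$m<p$;*

(ii) *every polynomial of degree at most $m$ from $\ell_p$ onto a Banach space has a right inverse which is continuous at each point of a dense $G_\delta$ set;*

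(iii) *every bijective polynomial $\ell_p\to\ell_p$ of degree at most $m$ is open at some point.*

**Proof.** If a right inverse $s$ of $f$ is continuous at $y$, then $f$ is open at $s(y)$. So (ii) implies (iii). By Theorem 1.2, (iii) implies (i).

Assume (i), and let $f$ be a polynomial of degree at most $m$ from $\ell_p$ onto a Banach space $Y$. By Pełczyński's result, $f$ is sequentially continuous for the weak topologies. Since $\ell_p$ is reflexive, $f(L)$ is closed whenever $L$ is a finite intersection of closed balls.

Fix a dense sequence $v_k$ in $\ell_p$. For $y\in Y$ put $L_0(y)=\ell_p$ and

$$L_n(y)=L_{n-1}(y)\cap B_{1/n}(v_k),$$

where $k$ is the least index for which the image of this intersection contains $y$. The sets $L_n(y)$ shrink to a point $s(y)$, and $f(s(y))=y$ by continuity.

The boundaries of the closed sets $f(L)$, with $L$ a finite intersection of balls $B_{1/n}(v_k)$, form a countable family of closed nowhere dense sets. Let $y$ avoid all of them. The set $L_n(y)$ is determined by whether or not $y$ belongs to each of finitely many $f(L)$. Hence $L_n(y')=L_n(y)$, and so $\|s(y')-s(y)\|\le2/n$, for all $y'$ near $y$. Thus $s$ is continuous at $y$. □

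We now return to bilinear maps. The examples of Cohen and Horowitz concern openness at the origin. The same tree shows that openness can fail at all points at once.

**Theorem 1.8.** *There is a bounded bilinear map of $\ell_2\times\ell_2$ onto $\ell_2$ under which the image of every bounded set has empty interior. In particular, it is open at no point.*

**Proof.** Use the balls, the weights and the notation of the proof of Theorem 1.2, with $p=m=2$. Let $c_n(u,v)=u_nv_n/a_n^2-\sum_{l^-=n}u_lv_l/a_l^2$, and define bounded bilinear maps by

$$d(u,v)=\sum_{n\ge1}u_nv_nz_n,\qquad\varphi_n(u,v)=\big(\tilde v_nM_nu,\ \tilde u_nM_nv,\ 4^{-|n|}c_n(u,v)\big),\qquad T=d+\Gamma\varphi.$$

Then $T(\xi_b,\xi_b)=g(b)$.

We claim that if $T(u,v)$ is nonzero and finitely supported, then $u$ and $v$ are multiples of the same $\xi_b$. Suppose not. If $u$ is not a multiple of any $\xi_b$, Lemma 1.6(b) gives $\|\varphi^{>n}\|\ge\kappa\|\tilde v^{>n}\|$ for large $n$, while $\|d^{>n}\|\le C\|\tilde v^{>n}\|\|u^{>n}\|$. The same holds with $u$ and $v$ exchanged. If $u$ and $v$ are multiples of vectors $\xi_b,\xi_{b'}$ with $b\ne b'$, then $d$ is finitely supported. In each case Lemma 1.4(b) gives $\varphi=0$.

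Hence $d\ne0$, and $u_nv_n\ne0$ for some $n$. The equations $c_l(u,v)=0$ produce a branch $b$ through $n$ with $u_lv_l\ne0$ for all $l\in b$, $l\ge n$. For these $l$ we have $M_lu=M_lv=0$. By (4), $u=u_0\xi_b$ and $v=v_0\xi_b$, a contradiction. The claim is proved.

Choose finitely supported unit vectors $w_2,w_3,\dots$ which are pairwise linearly independent and dense in the unit sphere. Let $S_j=\{w_j\}$ for $j\ge2$, and let $S_1$ consist of the unit vectors which are not multiples of any $w_j$. Apply Lemma 1.5 with $K=\emptyset$, and restrict $T$ to $\ell_2(I)\times\ell_2(I)$. Every vector is a multiple of some $g(b)$ with $b\subset I$, so this restriction is onto.

Suppose that $u,v\in\ell_2(I)$ and $T(u,v)=\tau w_j$ with $\tau>0$. By the claim, $u=u_0\xi_b$ and $v=v_0\xi_b$ with $b\subset I$, and $u_0v_0\,g(b)=\tau w_j$. This forces $g(b)=w_j$, $r_j\in b$ and $u_0v_0=\tau$. Thus $\|u\|\|v\|\ge\tau j^2/4$. Every nonempty open set contains $\tau w_j$ for some fixed $\tau>0$ and infinitely many $j$, so it is not contained in the image of a bounded set. □

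For the quadratic bijection of Theorem 1.2, the identity $f(x+h)-f(x-h)=2\nabla f(x)h$ shows that $\nabla f(x)$ is injective at every point. By Theorem 1.1 it is onto at no point. The hypothesis on the derivative in the Graves theorem therefore cannot be recovered, even at a single point, from the unique solvability of all the equations $f(x)=y$.

Taking the direct sum with an identity map transfers Theorem 1.2 to every Banach space with a complemented copy of $\ell_p$. In particular, quadratic bijections open at no point exist on every infinite-dimensional Hilbert space and on $L_p[0,1]$ for $1\le p<\infty$. All our inverses are discontinuous, so the method does not decide whether a holomorphic *homeomorphism* between Banach spaces must have a holomorphic inverse.
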